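# Bayesian Optimization under Arbitrary Stochastic Delays: Delay Is Equivalent to Censoring

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian optimization (BO) must often start new evaluations while earlier ones are pending. Near-optimal regret bounds are known when the delays are identically distributed and independent of the outcomes. In practice, delays depend on the query and on its outcome, and information may arrive in pieces. We characterize the minimax regret under such feedback. For every convex, sign-symmetric model class on a finite domain, it equals, up to logarithmic factors, the largest minimax regret of a family of problems *without delay*. The $n$-th problem lasts $n$ rounds and reveals at once whatever would have arrived within $n$ rounds. The result covers every kernel and every other norm ball of objectives. It also shows that polylogarithmically many batches suffice for all these classes. For Matérn kernels under input- and outcome-dependent delays, we obtain the exact regret exponent, which has four regimes. Finally, we prove that convexity, symmetry and the logarithm of the domain size are all necessary.

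## 1. Introduction

Bayesian optimization (BO) maximizes an unknown function from a small number of noisy evaluations. Verma, Dai and Low (2022) introduced *BO under stochastic delayed feedback* (BO-SDF), in which each evaluation returns after a random time. Their UCB algorithm censors feedback that takes more than $m$ rounds and has regret $\tilde O(\rho_m^{-1}(\gamma_T\sqrt T+m\gamma_T))$. Here $\gamma_T$ is the maximum information gain and $\rho_m$ is the probability of a delay of at most $m$. Vakili et al. (2023) improved this to $\tilde O(\sqrt{T\gamma_T}+\mathbb E[d])$ for i.i.d. sub-exponential delays $d$ that are independent of the outcomes.

The applications that motivate BO-SDF violate this assumption. The training time of a network varies by orders of magnitude with its hyperparameters. The duration of a clinical follow-up depends on whether the treatment works. A purchase is eventually reported, whereas a decision not to buy never is. We therefore ask:

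***What is the least achievable regret when the arrival of information depends on the query and on its outcome?***

Existing bounds for kernel and linear models are governed by the slowest query (Verma et al., 2022; Schlisselberg et al., 2026). They become vacuous if a single query never returns. Yet the value of a slow query can often be inferred from fast ones, possibly from fast queries already known to be suboptimal. Algorithms that sample only plausible maximizers do not make this trade.

We show that the whole problem reduces to censoring. Let $\mathfrak C(n)$ be the minimax regret over $n$ rounds when each query *immediately* reveals what it would have revealed within $n$ rounds. For convex, sign-symmetric classes on a domain $\mathcal Q$, the minimax regret $\mathfrak R_T^\star$ under delays satisfies

$$
\max_{n\le T}\mathfrak C(n)\ \le\ \mathfrak R^\star_T\ \le\ O\big(\log T\,\log(T|\mathcal Q|)\big)\cdot\max_{n\le T}\mathfrak C(n).
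$$

Thus the learner pays for information that is missing at each time scale, but pays only logarithmic factors for having to wait for the rest. Our contributions are as follows:

- We prove this equivalence and give an experimental-design quantity that characterizes both sides (Section 3).
- We show that polylogarithmically many batches attain the sequential minimax regret, up to logarithmic factors, for every such class (Section 4).
- We determine the regret exponent for Matérn kernels under input- and outcome-dependent delays, in a setting where the earlier bounds are vacuous (Section 5).
- We show that the equivalence fails polynomially without convexity or without symmetry, and that its dependence on $|\mathcal Q|$ is optimal up to powers of $\log T$ (Section 6).

## 2. Problem Setting

Let $\mathcal Q$ be a finite domain with $|\mathcal Q|\ge2$, and let $T\ge2$ be the horizon. Each query generates a *record* $o$ in a finite set, whose size never enters our bounds. At age $a\ge1$, the visible part of the record is $c_a(o)$. The maps $c_a$ are known, and $c_a$ is a function of $c_{a+1}$.

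A *model* $M$ consists of an objective $f_M:\mathcal Q\to[-1,1]$ and a record distribution $P_M^x$ for each $x\in\mathcal Q$. The true model belongs to a known class $\mathcal M$. In round $t$, the learner sees $c_{t-s}(o_s)$ for all $s<t$ and selects $x_t$. A fresh record $o_t\sim P_M^{x_t}$ is then drawn.

For a function $f$, write $\Delta_f(x)=\max f-f(x)$. For a distribution $p$ on $\mathcal Q$, write $f(p)$ and $\Delta_f(p)$ for the averages under $p$. The minimax regret is

$$
\mathfrak R_T^\star=\min_{\text{policies}}\ \max_{M\in\mathcal M}\ \mathbb E_M\sum_{t=1}^T\Delta_{f_M}(x_t).
$$

Let $H^2(P,P')=\sum(\sqrt P-\sqrt{P'})^2$, which is jointly convex. Let $H^2_{n,p}(M,N)$ be this quantity for the laws of $(x,c_n(o))$ under models $M$ and $N$ when $x\sim p$. It is linear in $p$. We make two assumptions.

**(A1) Convexity.** The set $\mathcal M$ of pairs $(f_M,P_M)$ is compact and convex.

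**(A2) Sign symmetry.** There are a map $M\mapsto M^\dagger$ from $\mathcal M$ to itself and a constant $\kappa\ge1$ such that $f_{M^\dagger}=-f_M$ and $H^2_{n,p}(M^\dagger,N^\dagger)\le\kappa H^2_{n,p}(M,N)$ for all $M,N,n,p$.

In particular, (A2) holds with $\kappa=1$ when reversing the signs of the objective and of the measurements maps the class to itself.

**Examples.** In BO-SDF, the record is $(y,d)$ with $\mathbb E[y]=f(x)$. It is fully visible at ages $a\ge d$ and invisible before. Outcomes in $[-1,1]$ can be randomly rounded to $\pm1$, and delays above $T$ can be merged, so finiteness costs nothing. Let $f$ range over a ball of a reproducing kernel Hilbert space (RKHS), or of any other norm, contained in $[-1,1]^{\mathcal Q}$. Then (A1) and (A2) hold with $\kappa=1$ in each of these cases:

1. *Input-dependent delays.* Each query has its own known delay law, which may have an atom at infinity, and the delay is independent of $y$.
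2. *Outcome-dependent delays.* The delay laws are unknown members of a closed convex family, given for instance by bounds on means or tails. The delay depends on $y$ arbitrarily.
3. *Progressive feedback.* The record also contains noisy intermediate measurements, such as a learning curve, that appear at known ages. Their means lie in a norm ball jointly with $f$.

Delayed conversions with a known delay law and conversion rate $1/2+f(x)/4$ are also covered, with $\kappa=6$. Indeed, if two rates differ by $u$ and a conversion is reported in time with probability $\rho$, then $H^2\in[\rho u^2/3,\,2\rho u^2]$.

We write $\mathcal F=\{f_M:M\in\mathcal M\}$, which contains $0$. We let $\omega=\max_{f\in\mathcal F}(\max f-\min f)$ and assume $\omega>0$.

## 3. BO under Arbitrary Stochastic Delays

We first show that a good policy for the censored problem yields a cheap design for estimating all suboptimality gaps. We then remove the dependence of that design on the unknown model, and use it in a batched algorithm.

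### 3.1 Estimating Gaps from Censored Feedback

**The censored problem.** The problem with window $n$ lasts $n$ rounds, and $c_n(o_t)$ is shown immediately after round $t$. Let $\mathfrak C(n)$ be its minimax regret, and set

$$
\Gamma_T=\max_{n\le T}\mathfrak C(n).
$$

Since $\Delta_f+\Delta_{-f}=\max f-\min f$, we have $\Gamma_T\ge\mathfrak C(1)\ge\omega/2$.

**Relative gaps.** Given an estimate $g\in\mathcal F$, a fixed maximizer $x_g$ of $g$, and an accuracy $\epsilon>0$, define the affine functionals

$$
\ell_z(M)=\frac{f_M(x_g)-f_M(z)}{\Delta_g(z)+\epsilon},\qquad z\in\mathcal Q .
$$

**Definition 1.** The pair $(n,\epsilon)$ is *resolvable* if, for every $g\in\mathcal F$ and $N\in\mathcal M$, there is a distribution $p$ with $\Delta_g(p)\le\epsilon$ such that every $M\in\mathcal M$ satisfies

$$
\max_z|\ell_z(M)-\ell_z(N)|>\tfrac1{250}\quad\Longrightarrow\quad H^2_{n,p}(M,N)\ge\frac1{50\kappa n}.
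$$

Let $D_T$ be the least $D\ge\omega$ such that $(n,D/n)$ is resolvable for all $n\le T$.

Resolvability is monotone and closed in $\epsilon$, so this minimum exists. The quantity $D_T$ involves single designs and no policies.

**Lemma 1.** The pair $(n,\epsilon)$ is resolvable whenever $n\epsilon\ge4\cdot10^4\,\mathfrak C(n)$. Hence $D_T\le4\cdot10^4\,\Gamma_T$.

The design in Definition 1 depends on $N$, which the learner does not know. The next lemma gives one design for all models. Moreover, that design stays informative until half of the gaps, by weight, have been tested. This is what allows the learner to wait only rarely.

Given closed intervals $(I_z)_{z\in\mathcal Q}$ of a common length $W$, define

$$
\mathcal B=\{M\in\mathcal M:\ \ell_z(M)\in I_z\text{ for all }z\}.
$$

Let $\mathcal B_z^+$ and $\mathcal B_z^-$ consist of the models in $\mathcal B$ for which $\ell_z$ lies in the closed top third and the closed bottom third of $I_z$, respectively. Let $Z$ be the set of $z$ for which both are nonempty.

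**Lemma 2.** Let $(n,\epsilon)$ be resolvable, $g\in\mathcal F$ and $W\ge1/9$, and put $\zeta=10^{-4}/(\kappa n)$. For every distribution $q$ on $Z$, there is a design $p$ with $\Delta_g(p)\le\epsilon$ and the following property. For each $U\subseteq Z$ with $q(U)\ge1/2$, there are $[-1,1]$-valued functions $\psi_z^\pm$ of $(x,c_n(o))$, indexed by $z\in U$, such that

$$
\mathbb E_{p,M}\,e^{\psi_z^\pm}\le1\qquad\text{for all }M\in\mathcal B_z^\pm, \tag{1}
$$

$$
\sum_{z\in U}\sum_\pm\frac{q_z}2\Big(1-\mathbb E_{p,N}\,e^{-\psi_z^\pm}\Big)\ge\zeta\qquad\text{for all }N\in\mathcal B. \tag{2}
$$

By (1), evidence rarely accumulates against a third that contains the truth. By (2), evidence accumulates on average under every model in $\mathcal B$.

### 3.2 An Algorithm for Arbitrary Delays

Our algorithm doubles the censoring window and halves the accuracy $\epsilon$ in each phase. Let $L=\lceil\log(T|\mathcal Q|)\rceil$.

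> **Vote-SDF**
>
> Set $g=0$. For $n=1,2,4,\dots$ with $n\le T$:
>
> 1. Set $\epsilon=D_T/n$ and $I_z=[-1,2]$ for all $z$.
> 2. Run nine passes.
> 3. Replace $g$ by $f_M$ for any $M\in\mathcal B$.
>
> Query $x_g$ in all remaining rounds.
>
> **One pass.** Compute $\mathcal B$, $\mathcal B_z^\pm$ and $Z$ from the current intervals. If $Z\ne\emptyset$, run $16L$ batches of the following form.
>
> - Let $q_z\propto2^{-v_z}$ on $Z$, where $v_z$ counts the votes cast by $z$ in this pass. Take $p$ from Lemma 2.
> - Make $\lceil11/\zeta\rceil$ independent queries from $p$. Then wait for $n$ rounds, querying $x_g$.
> - Set $U=Z$ and all scores $S_z^\pm=0$. While $q(U)\ge1/2$ and samples remain, read the next sample $(x,c_n(o))$ of the batch. For each $z\in U$, add $\psi_z^\pm(x,c_n(o))$ to $S_z^\pm$, using the functions for the current $U$.
> - As soon as a score of $z$ reaches $5$, the point $z$ casts one vote against the corresponding third and leaves $U$. Ties are broken arbitrarily.
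>
> End the pass by removing one outer third from each $I_z$, keeping the interval closed. For $z\in Z$, remove a third with the most votes against it. For $z\notin Z$, remove a third whose model set is empty.

The algorithm stops at round $T$. If $\mathcal B$ ever becomes empty, it plays arbitrarily.

### 3.3 Regret Analysis

**Theorem 1 (Delay is equivalent to censoring).** Under (A1) and (A2), for a universal constant $C$,

$$
\frac{D_T}{4\cdot10^4}\ \le\ \Gamma_T\ \le\ \mathfrak R_T^\star\ \le\ C\kappa\,D_T\,\log T\,\log(T|\mathcal Q|).
$$

Vote-SDF attains the upper bound.

Lemmas 1 and 2 and Theorem 1 are proved in Appendix A. The theorem has no additive remainder and needs no moment condition on the delays. It does not even require the objective to be observed directly.

**Discussion on the window.** Verma et al. (2022) discuss the trade-off involved in choosing one censoring window. By Theorem 1, a window of $D_T/\epsilon$ suffices at accuracy $\epsilon$. The maximum over $n$ is essential. For a fixed delay $m\le T$, windows $n<m$ give no feedback and contribute $\Theta(\omega n)$, while windows $n\ge m$ give the undelayed regret. Together they produce the familiar additive penalty.

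**Outcome-dependent delays.** Suppose that every query has mean delay at most $\bar d$. Replacing outcomes that are missing at age $n$ by $0$ biases their means by at most $\bar d/n$. The censored problem then reduces to a misspecified bandit, and Theorem 1 turns regret bounds for misspecification into regret bounds for outcome-dependent delays. In dimension $r$, linear bandits amplify misspecification by $\sqrt r$ (Lattimore et al., 2020). This recovers, up to logarithms, the penalty $\sqrt r\,\bar d$ of Schlisselberg et al. (2026).

**Limitations.** The result is statistical. Vote-SDF needs $D_T$ and solves convex-concave problems over $\mathcal M$, and we make no claim about its running time or storage. Continuous domains require discretization, as in Section 5. Unknown delay laws are covered only when the resulting class is convex, as in Example 2.

## 4. Near-Optimal Algorithms for Batch BO

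In batch BO, the records of a batch are revealed together when it ends. Let $V(T)$ be the minimax regret when every record is revealed immediately, and suppose that (A1) and (A2) hold for that problem.

**Proposition 1.** Let $\Lambda=\log T\log(T|\mathcal Q|)$.

1. Regret $O(\kappa\Lambda V(T))$ is achievable with $O(\Lambda)$ batches.
2. With batches of a fixed size $B\le T$, the minimax regret lies between $\max\{V(T),\omega B/2\}$ and $O(\kappa\Lambda(V(T)+\omega B))$.

*Proof.* For part 1, we have $\Gamma_T=V(T)$. Run Vote-SDF without its waiting rounds. It uses $O(\Lambda)$ batches.

For part 2, the first batch is chosen blindly, so comparing $f$ with $-f$ gives the lower bound $\omega B/2$. The lower bound $V(T)$ is immediate. A batched learner knows at least as much as a learner facing the fixed delay $B$. For that delay, $\Gamma_T\le\max\{V(T),\omega B\}$, and Theorem 1 applies. ∎

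Up to logarithmic factors, parallel evaluation is therefore free precisely until $B$ reaches $V(T)/\omega$. The argument uses no Hilbert structure, and it allows side observations such as gradients.

## 5. Matérn Kernels under Input- and Outcome-Dependent Delays

Let $\mathcal Q=\{0,1/T,\dots,1\}^r$ with $r\ge2$. Let $f$ range over the unit ball of the RKHS of a normalized Matérn kernel with smoothness $\nu>1$. Outcomes lie in $\{\pm1\}$ and have mean $f(x)$. For $\alpha,\beta>0$, the delay is

$$
d=\max\big\{\lceil x_1^{-\beta}\rceil,\ d'\big\},\qquad \mathbb P(d'>a\mid x)\le\tfrac12a^{-\alpha}\quad(a=1,2,\dots).
$$

The first term is a running time that diverges as the first coordinate $x_1$, say a step size, tends to zero. The second term has an unknown law and may depend arbitrarily on $x$ and $y$.

**Theorem 2.** In this setting, $\mathfrak R_T^\star=\tilde\Theta(T^{1-\xi})$, where

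$$
\xi=\min\left\{\frac{\nu}{2\nu+r},\ \ \alpha,\ \ \frac\nu\beta,\ \ \frac{\nu(1+1/\beta)}{3\nu+r-1}\right\}.
$$

The hidden constants depend on the kernel, $r$, $\alpha$ and $\beta$.

The proof is in Appendix B. The first exponent is the undelayed rate (Scarlett et al., 2017). The second is the cost of selectively missing outcomes. The third is the error of extrapolating into the slow region. The fourth is the cost of making fast, suboptimal queries in order to compare slow ones.

Each term is the smallest for some parameters. For example, $\nu=5/2$, $r=2$, $\alpha=1$ and $\beta=6$ lie in the fourth regime, with regret $\tilde\Theta(T^{67/102})$. Bounds governed by the slowest query give nothing here, because queries with $x_1=0$ never return.

## 6. Necessity of the Assumptions

**Theorem 3.** There is a constant $c>0$ such that each of the following exists for infinitely many $T$, with a fixed delay.

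1. A class satisfying (A1) and (A2) with $\kappa=1$, for which $\log|\mathcal Q|\ge T^{1/6}$ and $\mathfrak R_T^\star\ge c\,\Gamma_T\log|\mathcal Q|/\log T$.
2. A nonconvex class satisfying (A2) with $\kappa=1$, for which $|\mathcal Q|\le3T^2$ and $\mathfrak R_T^\star\ge c\sqrt T\,\Gamma_T$.
3. A class satisfying (A1), for which $|\mathcal Q|\le3T^2$ and $\mathfrak R_T^\star\ge c\,T^{1/12}\,\Gamma_T$.

The proof is in Appendix C. Part 3 shows that convexity alone does not remove the need for long chains of adaptive queries.

## 7. Related Work

**Delayed and batch BO.** The closest works on BO are Verma et al. (2022) and Vakili et al. (2023). Censoring windows were used earlier by Vernade et al. (2017, 2020). Batched kernel bandits are studied by Desautels et al. (2014), Li and Scarlett (2022), Ma et al. (2026), and Takeno and Iwazaki (2026). For RKHS balls with ordinary evaluations, Li and Scarlett need only $O(\log\log T)$ batches, which is fewer than in Proposition 1. Their analysis relies on posterior variances.

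**Dependent delays and general reductions.** Manegueu et al. (2020) and Lancewicki et al. (2021) treat dependent delays in unstructured bandits. Schlisselberg et al. (2026) give bounds for linear bandits that are near-optimal in the worst case over action sets and delay profiles. Theorem 1 is tight for each class separately. The black-box reductions of Weinberger and Ordentlich (2002) and Joulani et al. (2013) pay either a multiplicative penalty in the delay or an additive penalty for each arm. Levy et al. (2025) study delays in contextual bandits with general function classes.

**Techniques.** Extracting a design by running a policy on a reference model comes from the theory of the decision-estimation coefficient (Foster et al., 2021, 2023). Without delays, convex classes are known to admit bounds involving $\log|\mathcal Q|$ (Foster et al., 2021; Lattimore and György, 2021; Chen et al., 2024). Gap-weighted designs appear in Wagenmaker et al. (2021). Our tests follow Le Cam (1986) and Goldenshluger et al. (2015), and the reweighting is boosting (Freund and Schapire, 1997). To our knowledge, the new steps are the symmetrization in Lemma 1 and the design in Lemma 2 that survives the removal of half the tests.

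## 8. Conclusion

For convex, sign-symmetric classes, delayed optimization is as hard as the hardest of its censored versions, up to logarithmic factors. Finding the regret under a new delay mechanism therefore reduces to a problem with immediate feedback, or to the design quantity $D_T$. It remains open whether the factors of $\log T$ can be removed. It would also be useful to implement Vote-SDF efficiently for kernels, and to find an analogue for adversarially chosen contexts.

---

# Appendix

## A. Proofs of the Main Results

Every use of the minimax theorem below concerns a continuous concave-convex function on compact convex sets of finite dimension. Optimal policies exist because a policy is a mixture of finitely many deterministic ones.

### A.1 Proof of Lemma 1

We need a change-of-measure inequality. It is a variant of Hellinger subadditivity (see Foster et al., 2021), and we prove it directly.

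**Lemma 3.** Fix a policy for the censored problem with window $n$. Let $\pi$ be the empirical distribution of its queries, and let $p=\mathbb E_N[\pi]$. For every model $M$ and every event $E$,

$$
\mathbb P_N(E)\le5\,\mathbb P_M(E)+22\,nH^2_{n,p}(M,N).
$$

*Proof.* Work under $N$. Write the likelihood ratio of $M$ to $N$ for the $t$-th observation as $(1+\chi_t)^2$ with $\chi_t\ge-1$. Let $h_t$ be the squared Hellinger distance between the two observation laws at $x_t$. Given the past and $x_t$, the variable $\chi_t$ has mean $-h_t/2$ and second moment at most $h_t$.

Put $u=\mathbb E\sum_th_t=nH^2_{n,p}(M,N)$. By the inequalities of Markov and Chebyshev, the events

$$
\sum_t\chi_t^2>\tfrac14,\qquad\sum_t\tfrac{h_t}2>\tfrac14,\qquad\sum_t\big(\chi_t+\tfrac{h_t}2\big)<-\tfrac14
$$

have probabilities at most $4u$, $2u$ and $16u$. Outside them, $|\chi_t|\le1/2$ for all $t$, and so

$$
\sum_t\log(1+\chi_t)\ge\sum_t(\chi_t-\chi_t^2)\ge-\tfrac34 .
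$$

There the likelihood ratio of the whole transcript is at least $e^{-3/2}>1/5$, which gives the claim. ∎

*Proof of Lemma 1.* Let $\delta=\mathfrak C(n)/n\le\epsilon/(4\cdot10^4)$. Set $\lambda=10^{-3}$ and $\theta=(1-\lambda)/2\in[1/4,1/2]$. Fix $g$ and $N$, choose $G\in\mathcal M$ with $f_G=g$, and define

$$
N_0=\lambda G+\theta N+\theta N^\dagger\in\mathcal M .
$$

Its objective is $\lambda g$. Run an optimal policy for the censored problem on $N_0$, and let $p=\mathbb E_{N_0}[\pi]$. Then $\lambda\Delta_g(p)\le\delta$, so $\Delta_g(p)\le\epsilon$.

Suppose that $H^2_{n,p}(M,N)<1/(50\kappa n)$, and put $h=f_M-f_N$. The models

$$
N_+=\lambda G+\theta M+\theta N^\dagger,\qquad N_-=\lambda G+\theta N+\theta M^\dagger
$$

belong to $\mathcal M$ and have objectives $f_\pm=\lambda g\pm\theta h$. By joint convexity and (A2),

$$
H^2_{n,p}(N_\pm,N_0)\le\theta\kappa H^2_{n,p}(M,N)<\frac1{100n}.
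$$

Let $E_\pm=\{\Delta_{f_\pm}(\pi)>20\delta\}$. Markov's inequality gives $\mathbb P_{N_\pm}(E_\pm)\le1/20$. Lemma 3 then gives $\mathbb P_{N_0}(E_\pm)\le0.25+0.22<1/2$. Hence some realization of $\pi$ avoids both events. For this $\pi$ and every $z$,

$$
\theta\,|h(z)-h(\pi)|\le\lambda\big(g(\pi)-g(z)\big)+20\delta\le\lambda\Delta_g(z)+20\delta .
$$

Applying this at $z$ and at $x_g$ yields

$$
|h(z)-h(x_g)|\le4\lambda\Delta_g(z)+160\delta\le\frac{\Delta_g(z)+\epsilon}{250}.
$$

Thus $|\ell_z(M)-\ell_z(N)|\le1/250$ for all $z$, which proves resolvability. The bound on $D_T$ follows because $\omega\le2\Gamma_T$. ∎

### A.2 Proof of Lemma 2

**Lemma 4.** Let $\mathcal P$ be a nonempty compact convex set of distributions on a finite set. Let $P'$ be a distribution on that set, and put $u=\min_{P\in\mathcal P}H^2(P,P')$. There is a $[-1,1]$-valued function $\psi$ such that $\mathbb E_Pe^\psi\le1$ for all $P\in\mathcal P$ and $\mathbb E_{P'}e^{-\psi}\le1-u/8$.

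*Proof.* For $\phi$ with values in $[-1/2,1/2]$, define $J(\phi,P)=2-\mathbb E_Pe^\phi-\mathbb E_{P'}e^{-\phi}$. Given $P$, take $\phi=(P'-P)/(2(P'+P))$, with $0/0=0$. Since $e^s\le1+s+s^2$ for $|s|\le1$,

$$
J(\phi,P)\ge\frac14\sum\frac{(P'-P)^2}{P'+P}\ge\frac14H^2(P,P')\ge\frac u4 .
$$

The function $J$ is concave in $\phi$ and affine in $P$. By the minimax theorem, a single $\phi$ satisfies $a+b\le2-u/4$, where $a=\max_P\mathbb E_Pe^\phi$ and $b=\mathbb E_{P'}e^{-\phi}$. Take $\psi=\phi-\log a$. Then $|\psi|\le1$, $\mathbb E_Pe^\psi\le1$, and $\mathbb E_{P'}e^{-\psi}=ab\le(1-u/8)^2\le1-u/8$. ∎

*Proof of Lemma 2.* **The design.** Let $\mathcal K$ be the compact convex set of tuples $\tau=(N,(M_z^+,M_z^-)_{z\in Z})$ of models in $\mathcal B$ such that

$$
\sum_zq_z\big(\ell_z(M_z^+)-\ell_z(M_z^-)\big)\ge W/6 .
$$

Define $\Phi(p,\tau)=\sum_zq_z\sum_\pm H^2_{n,p}(M_z^\pm,N)$.

Fix $\tau\in\mathcal K$. Each difference in the constraint is at most $W$, so those exceeding $W/12$ have $q$-mass at least $1/12$. For each such $z$, one of the values $\ell_z(M_z^\pm)$ differs from $\ell_z(N)$ by more than $W/24>1/250$. The design that Definition 1 provides for $(g,N)$ therefore satisfies $\Phi(p,\tau)\ge1/(600\kappa n)$.

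The function $\Phi$ is linear in $p$ and convex in $\tau$. By the minimax theorem, a single $p$ with $\Delta_g(p)\le\epsilon$ satisfies this inequality for all $\tau\in\mathcal K$.

**Restriction to $U$.** Let $q(U)\ge1/2$ and $N\in\mathcal B$. Choose any $M_z^\pm\in\mathcal B_z^\pm$ for $z\in U$, and set $M_z^\pm=N$ for $z\notin U$. The differences are at least $W/3$ on $U$ and vanish elsewhere, so this tuple lies in $\mathcal K$. The terms outside $U$ contribute nothing to $\Phi$. Hence

$$
\sum_{z\in U}q_z\sum_\pm\ \min_{M\in\mathcal B_z^\pm}H^2_{n,p}(M,N)\ge\frac1{600\kappa n}.
$$

**The tests.** For this $N$, apply Lemma 4 to the laws of $(x,c_n(o))$ under each set $\mathcal B_z^\pm$. We obtain functions satisfying (1) for which the left side of (2) is at least $1/(9600\kappa n)\ge\zeta$.

The families of $[-1,1]$-valued functions satisfying (1) form a compact convex set. The left side of (2) is concave in the family and affine in $N$. A further application of the minimax theorem gives one family that works for all $N\in\mathcal B$. ∎

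### A.3 Proof of Theorem 1

The first inequality is Lemma 1.

For the second, fix $n\le T$. During its first $n$ rounds, a delayed policy sees records only at ages below $n$. It can therefore be simulated in the censored problem with window $n$. Instantaneous regrets are nonnegative, so $\mathfrak C(n)\le\mathfrak R_T^\star$.

For the third, let $M^\star$ be the true model and $f$ its objective. We analyze Vote-SDF as if it completed all its phases, since stopping at round $T$ only removes regret.

**One batch.** Condition on the past, and suppose that $M^\star\in\mathcal B$. After the wait, every record of the batch has age at least $n$. The samples $(x,c_n(o))$ are thus available, and they are i.i.d.

If $M^\star\in\mathcal B_z^\pm$, then $\exp(S_z^\pm)$ is a supermartingale by (1). So $z$ votes against a third containing the truth with probability at most $e^{-5}$.

Let $X_i=\sum_{z\in Z}\sum_\pm\frac{q_z}2S_z^\pm$ after $i$ samples. No score exceeds $6$, so $X_i\le6$. While $q(U)\ge1/2$, Jensen's inequality and (2) give

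$$
\mathbb E\big[e^{-(X_{i+1}-X_i)}\mid\text{past}\big]\le1-q(U)+\sum_{z\in U}\sum_\pm\frac{q_z}2\,\mathbb E_{p,M^\star}e^{-\psi_z^\pm}\le e^{-\zeta}.
$$

Thus $\exp(\zeta i-X_i)$, stopped when $q(U)<1/2$, is a supermartingale. Call the batch *successful* if it ends with $q(U)<1/2$. In an unsuccessful batch, the supermartingale ends at a value of at least $e^{11-6}$. This has probability at most $e^{-5}$.

**One pass.** Suppose that an event has conditional probability at most $e^{-5}$ in each of $16L$ batches. It then occurs at least $2L$ times with probability at most

$$
\binom{16L}{2L}e^{-10L}\le(8e^{-4})^{2L}\le e^{-3L}.
$$

So, except with probability $(|\mathcal Q|+1)e^{-3L}\le T^{-3}$, at least $14L$ batches succeed and each $z$ casts fewer than $2L$ votes against a third containing the truth.

The total weight $\sum_z2^{-v_z}$ never increases, and a successful batch multiplies it by at most $3/4$. At the end of the pass it is at most

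$$
|\mathcal Q|(3/4)^{14L}\le e^{-3L}<2^{-4L}.
$$

Every $z\in Z$ has therefore cast more than $4L$ votes. Its removed third received more than $2L$ of them, so it does not contain $\ell_z(M^\star)$. Thirds with empty model sets do not contain it either. Hence $M^\star$ stays in $\mathcal B$.

**One phase.** As long as no pass fails, we claim that each phase starts with

$$
|\Delta_g(z)-\Delta_f(z)|\le\tfrac12\big(\Delta_f(z)+\epsilon\big)\qquad\text{for all }z. \tag{3}
$$

Initially $g=0$ and $\epsilon=D_T\ge\omega$, so (3) holds. In general, (3) implies

$$
\Delta_f\le2\Delta_g+\epsilon,\qquad\Delta_g+\epsilon\le\tfrac32(\Delta_f+\epsilon). \tag{4}
$$

In particular, $\Delta_f(x_g)\le\epsilon$ and $\ell_z(M^\star)\in[-1,2]$, so $M^\star\in\mathcal B$ when the phase begins. Each pass starts with $W\ge3(2/3)^8>1/9$, so Lemma 2 applies. After nine passes, $W=3(2/3)^9<1/12$.

Let $g'$ be the new estimate, shifted by a constant so that $g'(x_g)=f(x_g)$. By (4),

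$$
|g'-f|\le\frac{\Delta_g+\epsilon}{12}\le\frac{\Delta_f+\epsilon}8 .
$$

It follows that $|\max g'-\max f|\le\epsilon/8$, and hence $|\Delta_{g'}-\Delta_f|\le\Delta_f/8+\epsilon/4$. This gives (3) with $\epsilon/2$ in place of $\epsilon$.

**Total regret.** A batch and its wait occupy $O(\kappa n)$ rounds. Before any pass fails, (4) bounds the conditional expected regret of each such round by $3\epsilon=3D_T/n$. Each batch therefore costs $O(\kappa D_T)$, and there are at most $144L(1+\log_2T)$ batches.

After the last phase, (3) holds with $\epsilon\le D_T/T$, so the remaining rounds cost at most $D_T$. Some pass fails with probability at most $9(1+\log_2T)T^{-3}$, in which case the regret is at most $\omega T\le D_TT$. Summing these contributions gives $O(\kappa D_TL\log T)$. ∎

## B. Proof of Theorem 2

The class satisfies (A1) and (A2) with $\kappa=1$, and $\log|\mathcal Q|=O(\log T)$. By Theorem 1, it suffices to prove $\mathfrak C(n)=\tilde O(n^{1-\xi})$ for $n\le T$ and $\mathfrak C(T)=\Omega(T^{1-\xi})$. We may assume that $n$ exceeds a constant.

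Put $\epsilon=n^{-\xi}$, $h=\epsilon^{1/\nu}$, $w=n^{-1/\beta}$ and $\tau=n^{-\alpha}/2$. The four terms in the definition of $\xi$ give

$$
h^{-r}\epsilon^{-2}\le n,\qquad2\tau\le\epsilon,\qquad w\le h,\qquad wh^{1-r}\epsilon^{-2}\le n\epsilon, \tag{5}
$$

and at least one of these is an equality. With window $n$, queries with $x_1<w$ reveal nothing. All other queries hide their outcome with probability at most $\tau$.

The RKHS is the Sobolev space $H^{\nu+r/2}$ with an equivalent norm (Wendland, 2004). It embeds in the Hölder–Zygmund space of order $\nu$ (Triebel, 1983). Let $k=\lfloor\nu\rfloor+1$. Uniformly over the unit ball, it follows that:

- $f$ is Lipschitz;
- its $k$-th differences with step $u$ are $O(|u|^\nu)$;
- on each cube of side at most $h$, it is within $O(h^\nu)$ of a polynomial of degree less than $k$.

### B.1 Upper bound

Round $w$ up to a multiple $w'$ of $1/T$, so that $w'\le w+1/T\le2h$. Let $\tilde y$ denote an outcome, replaced by $0$ if it is hidden. We define a *probe* of $x$ as follows.

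- If $x_1\ge w$, query $x$ and return $\tilde y$.
- Otherwise, query $x+jw'e_1$ for $j=1,\dots,k$ and return $\sum_j(-1)^{j+1}\binom kj\tilde y_j$.

A probe is bounded and has mean $f(x)+O(\tau+h^\nu)=f(x)+O(\epsilon)$. Its regret is at most $k\Delta_f(x)+O(w')\mathbb 1\{x_1<w\}$.

We now use elimination with local polynomial approximation (cf. Lattimore et al., 2020; Liu et al., 2021). Partition the cube into $O(h^{-r})$ equal cells of side at most $h$. Only $O(h^{1-r})$ of them meet $\{x_1<w\}$.

Run one stage for each $\eta=1,1/2,\dots$ with $\eta\ge\epsilon$. In each cell, choose a basis of maximal volume among the polynomial feature vectors of the surviving points. It has $O(1)$ elements, and by Cramer's rule it represents every survivor with coefficients in $[-1,1]$. Probe each basis point $O(\eta^{-2}\log T)$ times, and combine the averages using these coefficients.

By Hoeffding's inequality, with probability at least $1-1/T$, all survivors in all stages are estimated to within $C'\eta$ for a constant $C'$. Discard the points whose estimate is more than $2C'\eta$ below the best one. A maximizer survives, and all survivors have gap $O(\eta)$. After the last stage, play any survivor.

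The total regret is

$$
\tilde O\big(h^{-r}\epsilon^{-1}+w'h^{1-r}\epsilon^{-2}+n\epsilon\big),
$$

which is $\tilde O(n\epsilon)$ by (5).

### B.2 Lower bound

Let $n=T$. Fix a smooth function $\phi$ with values in $[0,1]$ and $\phi(0)=1$, supported in the ball of radius $1/4$. For a small constant $c$ and grid points $u$, the bumps $\phi_u=c\epsilon\,\phi((\cdot-u)/h)$ have RKHS norm at most $1/2$. We distinguish which relation in (5) is an equality.

**Second or third equality.** Consider $f=\pm\phi_0$. If $w=h$, take $d'=1$. Both functions then vanish wherever feedback is visible.

If $2\tau=\epsilon$, let $d'=1$ and $y$ be a fair sign with probability $1-\tau$. With probability $\tau$, let $d'=T+1$ and let $y$ have mean $f(x)/\tau\in[-1,1]$. This respects the tail bound and gives $\mathbb E[y]=f(x)$.

In both cases, the two signs produce identical observations. Their expected regrets sum to $c\epsilon T$.

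**First or fourth equality.** Take $d'=1$. In the first case, let $f_0=0$ and choose $K\asymp h^{-r}$ bumps with disjoint supports. In the fourth, let $f_0=-cx_1$ on the cube and choose $K\asymp h^{1-r}$ disjoint bumps centered on $\{x_1=0\}$. For small $c$, the function $f_0$ has an extension of norm at most $1/2$.

Let $A$ be the expected number of queries with $x_1\ge w$ under $f_0$. In the first case, $A\le T=O(K/\epsilon^2)$. In the fourth, $A\ge K/\epsilon^2$ would give regret at least $cwA=\Omega(T\epsilon)$ under $f_0$. So we may assume $A=O(K/\epsilon^2)$ in both cases.

By averaging, some bump $\phi_u$ has a support that receives $O(\epsilon^{-2})$ informative queries and at most $3T/K$ queries overall, in expectation under $f_0$. The Kullback–Leibler divergence between the transcripts under $f_0$ and $f_0+\phi_u$ is then $O(c^2)$. For small $c$ and large $T$, Pinsker's inequality shows that under $f_0+\phi_u$, at least $T/2$ queries fall outside this support in expectation. Each of them costs at least $c\epsilon$. ∎

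## C. Proof of Theorem 3

In all three constructions, $h$ is a large integer, records appear at age $m$, and $T=mh$. A *basic model* contains a chain of queries $v_0,v_1,\dots$ that starts at a known root $v_0$. The record of $x$ shows $f(x)$ and, if $x$ is on the chain, its successor if there is one. A *special* query is a chain element or the maximizer. In a mixture of basic models, each query draws a fresh basic model.

**A common argument.** Put a prior on basic models under which nonspecial queries have fixed records. Split time into blocks $j=0,\dots,h-1$ of length $m$. A *hit* in block $j$ is a special query other than $v_0,\dots,v_j$.

Until its first hit, the learner agrees with a simulated run whose queries in block $j$ depend only on its random seed and $v_0,\dots,v_j$. Suppose that, given $v_0,\dots,v_j$, every fixed query is a hit with probability at most $1/(2T)$. A union bound over the simulated run then shows that no hit occurs with probability at least $1/2$.

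### C.1 The dependence on the domain size

Let $m=h^5$ and $K=2T$. Let $\mathcal Q$ consist of all strings over $[K]$ of length at most $h$. A chain consists of the prefixes of a string $v_h$ of length $h$, and $f=\pm\mathbb 1_{\{v_h\}}$. The convex hull of these models satisfies (A1), and it satisfies (A2) with $\kappa=1$.

Take the positive sign and a uniform $v_h$. A fixed query is a hit with probability at most $1/K$, so $\mathfrak R_T^\star\ge T/2$.

For $n<m$, we have $\mathfrak C(n)\le m$. For $n\ge m$, explore the tree level by level. Query each retained prefix $O(h^2\log T)$ times. With probability at least $1-1/T$, this estimates all their values, and the mixture masses of all their children, to within $1/(4h)$. Retain the children whose estimated mass is at least $1/(2h)$.

At most $4h$ prefixes are retained per level, and they include all prefixes of mass at least $1/h$. Every other query has value below $1/h$, while the root has value $0$. Committing to the retained query with the best estimated value gives regret $O(h^4\log T+T/h)=O(m)$.

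Hence $\mathfrak R_T^\star=\Omega(h\Gamma_T)$. Since $h=T^{1/6}$ and $h\le\log|\mathcal Q|=O(h\log T)$, part 1 follows.

### C.2 Convexity

Let $m=h$, $K=2T$ and $\mathcal Q=\{v_0\}\cup([h]\times[K])$. A chain has $v_j=(j,k_j)$, and $f=\pm\mathbb 1_{\{v_h\}}$. Let $\mathcal M$ consist of these basic models only.

With the positive sign and independent uniform $k_j$, the common argument gives $\mathfrak R_T^\star\ge T/2$. Windows $n<m$ cost at most $m$. For $n\ge m$, following the chain identifies the model in $h+1$ queries. Thus $\Gamma_T\le h+1=\sqrt T+1$, which proves part 2.

### C.3 Symmetry

Let $m=h^{11}$, $K=T^2$, $\eta=h^{-4}$ and $s=\lceil30h\log K\rceil$. The domain consists of the root, $K$ *nodes* and $K$ *candidates*. Fix a bipartite graph between nodes and candidates with two properties:

- All degrees are at most $K/(5h)$.
- There is an edge between any $s$ nodes and any $s$ candidates.

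A random graph with edge probability $1/(10h)$ has both properties with positive probability. The first follows from Chernoff's bound. The second fails with probability at most $K^{2s}e^{-s^2/(10h)}\le K^{-s}$.

A basic model has a candidate $z$ and a chain of $s$ distinct nodes after the root, none of them adjacent to $z$. Its objective is $1$ at $z$, $0$ at the other candidates, and $1-\eta$ elsewhere. Let $\mathcal M$ be the convex hull of these models.

**Delayed regret.** Draw $z$ uniformly, and then draw the chain uniformly. Given $v_1,\dots,v_j$ with $j<h$, at least $4K/5$ candidates remain possible. Their likelihoods differ by a factor of at most $(1-\frac1{4h})^{-h}\le4/3$. So each candidate has posterior probability at most $2/K$.

A fixed node appears later in the chain with probability at most $2s/K\le1/(2T)$. By the common argument, $z$ is never queried with probability at least $1/2$. Hence $\mathfrak R_T^\star\ge\eta T/2=h^8/2$.

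**Censored regret.** The root and the nodes always have gap at most $\eta$. Thus $\mathfrak C(n)\le\eta m=h^7$ for $n<m$.

For $n\ge m$, query uniformly among the root and the nodes discovered so far, until $s$ nodes are known. Before then, every chain has an undiscovered node whose predecessor is known. Each query therefore discovers a node with probability at least $1/s$, and the search takes at most $s^2$ queries in expectation.

Fewer than $s$ candidates are adjacent to none of the discovered nodes. On these candidates and the root, run a bandit algorithm with regret $O(\sqrt{sT})$ (Audibert and Bubeck, 2009).

If the root is not optimal, then the optimal candidate $z$ has mixture mass above $1-\eta$. By Wald's identity, the search draws a basic model with a different candidate with probability at most $\eta s^2\le1/h$. Outside this event, $z$ is on the shortlist. Therefore

$$
\mathfrak C(n)\le\eta s^2+\frac{\eta T}h+O(\sqrt{sT})=O(h^7).
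$$

Since $h=T^{1/12}$, part 3 follows. ∎
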